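\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newenvironment{Proofc}[1]{\smallskip\par\noindent\textsc{#1}\quad}{\hfill$\Box$\bigskip\par}
\newenvironment{Proof}{\begin{Proofc}{Proof}}{\end{Proofc}}

\newcommand{\G}{\Gamma}
\newcommand{\pd}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cA}{{\cal A}}

\begin{document}
\title{Comparison principle and Braess paradox for stationary Mean Field Games systems on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the uniqueness theorem for stationary second order Mean Field Games systems on a finite network, with an increasing local coupling, can be improved to a comparison principle: a larger running cost should give a larger ergodic constant. For a smooth Hamiltonian $H$ with quadratic growth and $\pd_p^2H>0$, we prove that this holds for all drifts and couplings if and only if no edge lies on two cycles and, along each cycle, $\pd_p^2H$ is a constant multiple of the diffusion. With the standard Kirchhoff condition and a suitable linear coupling, it fails even for $H=p^2/2$ on a ring of two edges with different diffusions. Finally, for the coupling $m^\theta$, we find the supremum, over nonnegative Lagrangians, of the factor by which a toll can lower the ergodic constant. It is the same on all networks containing a cycle, it equals $4/3$ for $\theta=1$ and it is unbounded in $\theta$.
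\end{abstract}
\begin{description}
\item[\textbf{MSC 2020}:] 35R02, 35B51, 49N80, 91A16.
\item[\textbf{Keywords}:] mean field games, networks, comparison principle, Braess paradox.
\end{description}

\section{Introduction}\label{intro}

Mean Field Games (briefly, MFG), proposed in \cite{hmc,ll}, model Nash equilibria among a continuum of identical agents. In the stationary case an equilibrium solves a Hamilton-Jacobi-Bellman (briefly, HJB) equation coupled with a Fokker-Planck (briefly, FP) equation. One of the unknowns is the ergodic constant $\rho$, the average cost paid by each agent per unit of time.

Camilli and Marchi \cite{cm} formulated this system on a network, allowing the diffusion $\nu$ and the Hamiltonian $H$ to jump at the vertices, and studied its well-posedness. Achdou, Dao, Ley and Tchou \cite{adlt} extended the theory to general Kirchhoff conditions and to all continuous couplings bounded from below. In \cite{cm} uniqueness is obtained in two ways. For the HJB equation alone it comes from the maximum principle, which also shows that $\rho$ is a nondecreasing function of the running cost $f$. For the system it comes from the energy argument of Lasry and Lions, which gives no such ordering.

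Our purpose is to determine how far the uniqueness theorem for the system can be improved to the \emph{comparison principle}
\begin{equation}\label{CP}
f_1\le f_2\quad\Longrightarrow\quad \rho[f_1]\le\rho[f_2].
\end{equation}
Since $\rho[f+c]=\rho[f]+c$ for constant $c$, this is equivalent to the stability estimate $|\rho[f_1]-\rho[f_2]|\le\|f_1-f_2\|_\infty$. A failure of \eqref{CP} is a form of the Braess paradox \cite{br}: after a toll is imposed, every agent pays less, toll included.

We first characterize the networks and the smooth Hamiltonians, with quadratic growth and $\pd_p^2H>0$, for which \eqref{CP} holds for all drifts and increasing couplings. Two conditions are needed: no edge lies on two cycles, and $\pd_p^2H/\nu$ is constant along each cycle. For purely quadratic Hamiltonians, without drift and with the transition conditions of \cite{cm}, the second condition alone is necessary and sufficient. We then measure the failure of \eqref{CP}. For the coupling $m^\theta$ and a nonnegative Lagrangian, every toll $f\ge0$ satisfies
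\[
\rho[f]\ge\big(1-\theta(1+\theta)^{-1-1/\theta}\big)\rho[0],
\]
and we show that this constant is optimal on each network containing a cycle, hence on each network without boundary as in \cite{cm}.

For Wardrop equilibria with one origin and one destination, the paradox is excluded exactly on series-parallel networks \cite{mi}, and its ratio is at most half the number of vertices \cite{ro2}. Neither fact carries over to our setting, where the mass, and not the flow, is prescribed: a ring with two edges already gives arbitrarily large ratios as $\theta\to\infty$. The constant above is the inverse of the price of anarchy of \cite{ro1,rt}. The inequality follows from the argument of \cite{css}, and our contribution is its optimality. Examples of the paradox, all built on the Wheatstone graph, are known for first order MFG on networks \cite{abgr,hcdd} and for stationary congestion games with finitely many states \cite{lcra}; the latter paper also gives a sufficient condition in terms of the sensitivity of a given equilibrium. A comparison principle with respect to the terminal datum holds for first order evolutive MFG on the torus \cite{ca}. We know of no earlier characterization or sharp bound for second order systems on networks.

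After fixing the notation, in Section \ref{sec2} we recall the system and its control interpretation. Section \ref{sec3} contains the main results and their proofs. Two technical lemmas are postponed to Appendix \ref{appendix}.

\vskip 6mm
{\bf Networks.} The network $\G$ is finite and connected, with vertices $\cV=\{v_i\}_{i\in I}$ and edges $\{e_j\}_{j\in J}$. Each edge joins two distinct vertices and is identified with $[0,l_j]$. Multiple edges and vertices of degree one are allowed. We set $Inc_i=\{j: v_i\in e_j\}$, and $d_{ij}=1$ or $-1$ according as $e_j$ starts or ends at $v_i$. We write $u_j$ for the restriction of $u$ to $e_j$, $\pd u$ or $u'$ for the derivative in the coordinate of the edge, and $\pd_ju(v_i)=d_{ij}u_j'(v_i)$. Reversing an edge affects none of our statements, so we orient the edges as convenient.

A function is \emph{smooth} if it is $C^\infty$ on each closed edge, with no condition at the vertices. Inequalities are understood on each closed edge. The space $C^\infty(\G)$ consists of the smooth functions which are continuous on $\G$.

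A \emph{cycle} is a simple closed path, and $\G$ is a \emph{cactus} if no edge belongs to two cycles. A \emph{circulation} is a function $P$, constant on each edge, with $\sum_{j\in Inc_i}d_{ij}P_j=0$ for all $i$. The space $\cZ$ of circulations is spanned by the unit circulations along the cycles. A function $g$, continuous on each edge, is \emph{exact} if $g=w'$ with $w$ continuous on $\G$. This happens if and only if $\int_\G gP\,dx=0$ for all $P\in\cZ$.

\section{The MFG system and its control interpretation}\label{sec2}

We fix positive numbers $\nu_j$ and $\alpha_{ij}$ and consider the system
\begin{equation}\label{MFG}
\left\{
\begin{aligned}
&-\nu\pd^2u+H(x,\pd u)+\rho=V(m)+f(x) && x\in\G\\
&\nu\pd^2m+\pd(m\,\pd_pH(x,\pd u))=0 && x\in\G\\
&\sum_{j\in Inc_i}\alpha_{ij}\nu_j\pd_ju(v_i)=0 && v_i\in\cV\\
&\sum_{j\in Inc_i}[\nu_j\pd_jm(v_i)+d_{ij}\,\pd_pH_j(v_i,\pd u)\,m_j(v_i)]=0 && v_i\in\cV\\
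&u_j(v_i)=u_k(v_i),\quad \frac{m_j(v_i)}{\alpha_{ij}}=\frac{m_k(v_i)}{\alpha_{ik}} && j,k\in Inc_i,\ v_i\in\cV\\
&\int_\G u\,dx=0,\quad\int_\G m\,dx=1,\quad m\ge0.
\end{aligned}\right.
\end{equation}
The third line is the Kirchhoff condition; \cite[Theorem 3.1]{cm} concerns the standard case $\alpha_{ij}\equiv1$. Throughout the paper we assume that, for some $\delta,C>0$,
\begin{align}
&H_j\in C^\infty([0,l_j]\times\R)\text{ is convex in $p$},\quad \delta p^2-C\le H_j(x,p)\le Cp^2+C;\label{H}\\
&f\text{ is smooth},\quad V\in C^0([0,+\infty))\text{ is strictly increasing}.\label{V}
\end{align}
We shall use two known facts (numbers refer to the arXiv versions).
\begin{itemize}
\item[(F1)] For a given $u$, of class $C^2$ on each edge, the solutions of the FP equation with its transition conditions form a one-dimensional space, spanned by a positive function. See \cite[Theorem 3.3]{cm} and \cite[Section 2]{adlt}.
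\item[(F2)] System \eqref{MFG} has exactly one solution, with $u$ and $m$ of class $C^2$ on each edge. See \cite[Theorem 1.13]{adlt}, applied to $H-f$; the linear growth of $\pd_pH$ required there follows from \eqref{H}.
\end{itemize}
We denote the ergodic constant by $\rho[f]$, and we say that the comparison principle holds if \eqref{CP} is true for all smooth $f_1,f_2$.

As in the first order theory \cite{gnp}, it is convenient to introduce the \emph{current}
\begin{equation}\label{current}
Q=-\nu m'-m\,\pd_pH(x,u').
\end{equation}
The second and fourth lines of \eqref{MFG} say precisely that $Q\in\cZ$.

An agent moving with drift $\gamma$ pays $L(x,\gamma)=\sup_p[-\gamma p-H(x,p)]$ per unit of time, besides $V(m)+f$. Note that $L\ge0$ if and only if $H(\cdot,0)\le0$. We call \emph{admissible} a positive function $\mu$, Lipschitz on each edge, such that $\mu_j(v_i)/\alpha_{ij}$ does not depend on $j\in Inc_i$. For $P\in\cZ$, such a $\mu$ is an invariant density for the drift $(P+\nu\mu')/\mu$, and we set
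\[
\cA(\mu,P)=\int_\G\mu\,L\Big(x,\frac{P+\nu\mu'}{\mu}\Big)dx.
\]
The next lemma is the usual verification inequality: no agent gains by deviating.

\begin{Lemma}\label{verif}
Let $(u,m,\rho)$ solve \eqref{MFG}. For every admissible $\mu$ with $\int_\G\mu\,dx=1$ and every $P\in\cZ$,
\[
\rho\le\cA(\mu,P)+\int_\G(V(m)+f)\mu\,dx,
\]
with equality for $(\mu,P)=(m,Q)$.
\end{Lemma}
\begin{Proof}
Multiply the HJB equation by $\mu$ and integrate by parts. The terms at the vertices vanish by the Kirchhoff condition. Adding $\int_\G Pu'dx=0$ and setting $\gamma=(P+\nu\mu')/\mu$, we get
\[
\rho=\int_\G\mu\,[-\gamma u'-H(x,u')]dx+\int_\G(V(m)+f)\mu\,dx.
\]
The bracket is at most $L(x,\gamma)$, with equality when $\gamma=-\pd_pH(x,u')$.
\end{Proof}

\section{Main results}\label{sec3}

Our first result characterizes the data for which the comparison principle holds in the presence of an arbitrary drift. The answer does not depend on the weights $\alpha_{ij}$.

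\begin{Theorem}\label{main1}
Assume \eqref{H} and $\pd_p^2H>0$. The following statements are equivalent.
\begin{itemize}
\item[(i)] The comparison principle holds for the Hamiltonian $H(x,p)+b(x)p$, for every smooth $b$ and every $V$ as in \eqref{V}.
\item[(ii)] The same is true for every smooth $b$ and every linear coupling $V(m)=Km$, $K>0$.
\item[(iii)] $\G$ is a cactus and, for each cycle $\cC$, there exists $\kappa>0$ such that $\pd_p^2H_j\equiv\kappa\nu_j$ for every edge $e_j$ of $\cC$.
\end{itemize}
\end{Theorem}

A jump of the diffusion is enough to produce the paradox, even without drift.

\begin{Theorem}\label{main2}
Let $\alpha_{ij}\equiv1$ and $H_j(x,p)=a_jp^2/2$, with constants $a_j>0$. If $a_j/\nu_j$ is constant along each cycle, the comparison principle holds for every $V$ as in \eqref{V}. Otherwise, it fails for $V(m)=Km$ with some $K>0$.
\end{Theorem}

The last result gives the exact size of the paradox. For $\theta>0$ we set
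\[
\sigma_\theta=1-\theta(1+\theta)^{-1-1/\theta},
\]
so that $\sigma_1=3/4$ and $\sigma_\theta\to0$ as $\theta\to\infty$.

\begin{Theorem}\label{main3}
Let $V(m)=Km^\theta$, with $K,\theta>0$.
\begin{itemize}
\item[(i)] If $H$ satisfies \eqref{H} and $H(\cdot,0)\le0$, then $\rho[f]\ge\sigma_\theta\,\rho[0]>0$ for every smooth $f\ge0$.
\item[(ii)] Assume that $\G$ contains a cycle and $K=1$. For every $\eps>0$ there exist a Hamiltonian
\begin{equation}\label{quad}
H_j(x,p)=\frac{a_j}2p^2-b_j(x)p-c_j(x),
\end{equation}
with $a_j>0$ constant, $b,c$ smooth and $c\ge0$, and a smooth $f\ge0$ supported inside one edge, such that $\rho[f]\le(\sigma_\theta+\eps)\rho[0]$.
\item[(iii)] If $\G$ is not a cactus, the conclusion of (ii) holds with arbitrarily prescribed $a_j>0$, for a suitable $K$ depending on $\eps$.
\end{itemize}
\end{Theorem}

\begin{Remark}
By Theorem \ref{main1}, (ii) is false on trees, and (iii) is false on every cactus for $a_j=\nu_j$. Hence, for $\nu_j=a_j=1$, the infimum of $\rho[f]/\rho[0]$ over $b$, $c\ge0$, $f\ge0$ and $K$ takes only two values: it is $1$ on a cactus and $\sigma_\theta$ on any other network. We do not determine this infimum on a cactus when the prescribed ratios $a_j/\nu_j$ vary along a cycle.
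\end{Remark}

In Sections \ref{secCP} and \ref{secLin} we give a sufficient condition for \eqref{CP} and one for its failure. The theorems are proved in Sections \ref{secP1} and \ref{secP2}.

\subsection{On the comparison principle}\label{secCP}

\begin{Proposition}\label{comp}
Assume $\pd_p^2H>0$. For $k=1,2$, let $(u_k,m_k,\rho_k)$ solve \eqref{MFG} with $f=f_k$ and current $Q^k$, and let $f_1\le f_2$. Assume that there is a possibly empty family of oriented cycles, without common edges, such that $\pd_p^2H/\nu$, $Q^1$ and $Q^2$ are constant along each of them, while $Q^1=Q^2=0$ on all the other edges. Then $\rho_1\le\rho_2$.
\end{Proposition}
\begin{Proof}
Set $w=u_2-u_1$, $\ell_k=\log m_k$, $\zeta=\ell_2-\ell_1$ and $F_k=-\nu u_k''+H(x,u_k')$. By \eqref{current},
\begin{equation}\label{Ak}
A_k:=\pd_pH(x,u_k')=-\nu\ell_k'-Q^k/m_k.
\end{equation}
The function $\zeta$ is continuous on $\G$. Let $x_0$ be a maximum point. Since $m_1$ and $m_2$ have the same mass, $\zeta(x_0)\ge0$. In view of
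\[
\rho_2-\rho_1=V(m_2)-V(m_1)+f_2-f_1+F_1-F_2,
\]
it suffices to prove $F_2(x_0)\le F_1(x_0)$ on one edge containing $x_0$.

We claim that, on every such edge,
\begin{equation}\label{claim}
\zeta'(x_0)=0,\qquad\zeta''(x_0)\le0.
\end{equation}
This is clear if $x_0\notin\cV$. If $x_0=v_i$, then $\pd_j\zeta(v_i)\le0$ for all $j\in Inc_i$, and the Kirchhoff condition gives
\begin{equation}\label{kw}
\sum_{j\in Inc_i}\nu_j\,m_{1,j}(v_i)\,\pd_jw(v_i)=0.
\end{equation}
On an edge outside the family we have $\nu\zeta'=A_1-A_2$, so $\pd_jw(v_i)$ has the sign of $-\pd_j\zeta(v_i)$. On a cycle of the family, where $\pd_p^2H=\kappa\nu$, we have
\[
\kappa\nu m_1w'=-\nu m_1\zeta'+(Q^1-Q^2e^{-\zeta}).
\]
The last term is continuous along the cycle. Hence, if the cycle passes through $v_i$, its two edges contribute $-\kappa^{-1}\sum\nu_jm_{1,j}(v_i)\pd_j\zeta(v_i)$ to \eqref{kw}. All the contributions are nonnegative, so they all vanish. Therefore $\pd_j\zeta(v_i)=0$ for every $j\in Inc_i$, and \eqref{claim} follows.

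Fix an edge containing $x_0$. If it is outside the family, \eqref{claim} gives $w'(x_0)=0$. Differentiating $\nu\zeta'=A_1-A_2$, we get $\nu\zeta''=-\pd_p^2H\,w''$ at $x_0$, whence $F_2-F_1=-\nu w''\le0$ there.

If the edge lies on a cycle $\cC$ of the family, then $H=\kappa\nu p^2/2+b(x)p+c(x)$ on $\cC$ and $A_k=\kappa\nu u_k'+b$. Up to a function which does not depend on $k$, $\kappa F_k$ equals $-A_k'+A_k^2/(2\nu)$, which by \eqref{Ak} is
\begin{equation}\label{Fk}
\nu\ell_k''+\frac\nu2(\ell_k')^2+\frac1{2\nu}\Big(\frac{Q^k}{m_k}\Big)^2.
\end{equation}
Divide \eqref{Ak} by $\nu$, subtract the two equations and integrate along $\cC$. Since $w$ and $\zeta$ are continuous, we obtain
\[
Q^2\int_\cC\frac{dx}{\nu m_2}=Q^1\int_\cC\frac{dx}{\nu m_1}.
\]
As $m_2\le e^{\zeta(x_0)}m_1$, this yields $|Q^2|\le e^{\zeta(x_0)}|Q^1|$, that is $|Q^2|/m_2\le|Q^1|/m_1$ at $x_0$. By \eqref{claim} and \eqref{Fk} we conclude $F_2(x_0)\le F_1(x_0)$.
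\end{Proof}

\subsection{On the linearized system}\label{secLin}

To violate \eqref{CP}, we look for a perturbation $w$ of the value function which raises the running cost everywhere and leaves $\rho$ unchanged. In the next definition, $\xi$ and $S$ stand for the resulting variations of $\log m$ and of the current.

\begin{Definition}\label{defB}
Let $\beta>0$ be smooth and $Q\in\cZ$. A smooth admissible function $m$ is a \emph{Braess density} for $(\beta,Q)$ if there exist $K>0$ and $w\in C^\infty(\G)$, satisfying the Kirchhoff condition, with the following property. For $z=\nu mw'$, every solution $(\xi,S)\in C^\infty(\G)\times\cZ$ of
\begin{equation}\label{linFP}
\nu m\xi'=Q\xi-S-z/\beta,\qquad\int_\G m\xi\,dx=0
\end{equation}
satisfies
\begin{equation}\label{linHJ}
z'+\frac{Qz}{\nu m}+Km^2\xi<0\qquad\text{on }\G.
\end{equation}
\end{Definition}

\begin{Proposition}\label{fail}
Assume $\pd_p^2H>0$. Let $u\in C^\infty(\G)$ satisfy the Kirchhoff condition and set $\beta=\nu/\pd_p^2H(x,u')$. If $m$ is a Braess density for $(\beta,Q)$ and \eqref{current} holds, then the comparison principle fails for some linear coupling.
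\end{Proposition}
\begin{Proof}
Let $K,w,z$ be as in Definition \ref{defB}, $u_t=u+tw$ and $\bar m=\int_\G m\,dx$. Let $m_t$ be the solution with mass $\bar m$ of the FP equation associated to $u_t$, and let $Q_t$ be its current; thus $m_0=m$. On each edge, \eqref{current} expresses $m_t$ linearly in terms of $Q_t$ and of the value of $m_t$ at one end. By (F1), these finitely many numbers are the unique solution of a linear system with coefficients smooth in $t$. Hence $m_t$ and $Q_t$ depend smoothly on $t$.

Denote by a dot the derivative at $t=0$. Then $\xi=\dot m/m$ is continuous on $\G$ and, differentiating \eqref{current}, we see that $(\xi,\dot Q)$ solves \eqref{linFP}. Define
\[
g_t=-\nu u_t''+H(x,u_t')-Km_t.
\]
Up to adding a constant to $u_t$, the triple $(u_t,m_t/\bar m,0)$ solves \eqref{MFG} with $V(r)=K\bar m\,r$ and $f=g_t$. So $\rho[g_t]=0$ for all $t$. On the other hand, by \eqref{current} and \eqref{linHJ},
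\[
m\dot g=-\nu mw''-(Q+\nu m')w'-Km^2\xi=-z'-\frac{Qz}{\nu m}-Km^2\xi>0.
\]
Therefore $g_0+\eps\le g_t$ for some $t,\eps>0$, while $\rho[g_0+\eps]=\eps>0=\rho[g_t]$.
\end{Proof}

We now give a criterion for the existence of Braess densities. Given $\beta$, consider the scalar product $(g,h)=\int_\G\beta\nu^{-1}gh\,dx$. For $\eta\in C^\infty(\G)$ and $Q\in\cZ$, let $R=R(\eta,Q)$ be the orthogonal projection of $Q\eta-\nu\eta'$ on $\cZ$. Equivalently, $R$ is the only circulation such that
\begin{equation}\label{defR}
\frac\beta\nu\,(Q\eta-R-\nu\eta')\quad\text{is exact.}
\end{equation}
The criterion, which expresses a failure of the maximum principle for the linearized system, is the following:
\begin{equation}\label{B}
\begin{array}{c}
\text{there exist $x_0\in\G\setminus\cV$ and $\eta\in C^\infty(\G)$, with $\eta\le0$ and $\eta=0$ near $x_0$,}\\[2pt]
\text{such that }\ R(\eta,Q)\,(\nu\beta'+Q\beta)>0\ \text{ at }x_0.
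\end{array}
\end{equation}
Lemma \ref{saw} shows that a Braess density for $(\beta,Q)$ exists whenever \eqref{B} holds.

\subsection{Proof of Theorems \ref{main1} and \ref{main2}}\label{secP1}

\begin{Proofc}{Proof of Theorem \ref{main1}}
On a cactus, every circulation is constant along each oriented cycle and vanishes on the other edges. Hence (iii) implies (i) by Proposition \ref{comp}. Clearly (i) implies (ii).

Assume that (iii) is false. We claim that there exist $u\in C^\infty(\G)$, vanishing near the vertices, and $Q\in\cZ$ such that \eqref{B} holds for $\beta=\nu/\pd_p^2H(x,u')$. Granting the claim, take the Braess density $m$ given by Lemma \ref{saw} and set
\[
b=-(Q+\nu m')/m-\pd_pH(x,u').
\]
Then \eqref{current} holds for the Hamiltonian $H+bp$, and Proposition \ref{fail} shows that (ii) is false. We prove the claim in two cases.

\emph{Case 1: $\G$ is not a cactus.} Take $u=0$. For $j\in J$, define $\omega^j\in\cZ$ by $(\omega^j,P)=P_j$ for all $P\in\cZ$. These vectors span $\cZ$.

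Suppose that any two of them are either linearly dependent or orthogonal. Then $\cZ$ has an orthogonal basis $B^1,\dots,B^r$ such that each $\omega^j$ is a multiple of some $B^h$. Since $B^h_j=(\omega^j,B^h)$, no edge lies in the supports of two of the $B^h$. Expanding the unit circulation of a cycle in this basis, we see that the cycle is a union of such supports. It is exactly one of them, because a proper part of a cycle carries no nonzero circulation. So two different cycles have no common edge, a contradiction.

Hence there exist $j\ne k$ such that $\omega^j,\omega^k$ are linearly independent and $\omega^k_j=(\omega^j,\omega^k)\ne0$. Take $x_0$ inside $e_k$, and $\eta\le0$, $\eta\not\equiv0$, supported inside $e_j$. Then
\[
R(\eta,Q)_k=(Q\eta-\nu\eta',\omega^k)=\omega^k_j\Big(Q_j\int_{e_j}\frac{\beta\eta}{\nu_j}\,dx-\int_{e_j}\beta\eta'dx\Big)
\]
is a nonconstant affine function of $Q_j$. By the linear independence, the values $Q_j$ and $Q_k$ of a circulation can be assigned freely. We choose them so that both factors in \eqref{B} are positive.

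\emph{Case 2: $\G$ is a cactus and $\pd_p^2H/\nu$ is not constant on $\cC\times\R$, for some cycle $\cC$.} By continuity, this function takes different values at two pairs $(x,p)$ whose first components are distinct and are not vertices. Prescribing $u'$ at these two points, we obtain a function $u$ for which $\beta$ is not constant on $\cC$.

Fix $x_0\in\cC\setminus\cV$, orient $\cC$ so that $\beta'(x_0)\ge0$, and parametrize it by arc length starting from $x_0$. The function $\beta$ is not constant and has the same limit at the two ends of the parameter interval. So there are interior points $x_1<x_2$, which are not vertices, with $\beta(x_1)>\beta(x_2)$. Let $\eta$ decrease from $0$ to $-1$ in a small neighborhood of $x_1$, increase back to $0$ in a small neighborhood of $x_2$, and be locally constant on the rest of $\cC$. Then $-\int_\cC\beta\eta'dx>0$. Extend $\eta$ to a nonpositive function in $C^\infty(\G)$, and let $Q$ be $t$ times the unit circulation along $\cC$. The unit circulations of a cactus are orthogonal, so on $\cC$
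\[
R(\eta,Q)=\Big(\int_\cC\frac\beta\nu\,dx\Big)^{-1}\Big(t\int_\cC\frac{\beta\eta}\nu\,dx-\int_\cC\beta\eta'dx\Big).
\]
For small $t>0$, both factors in \eqref{B} are positive.
\end{Proofc}

\begin{Proofc}{Proof of Theorem \ref{main2}}
Here $\beta_j=\nu_j/a_j$ does not depend on $u$, admissible functions are continuous, and \eqref{current} reads
\begin{equation}\label{nodrift}
u'=-\frac\beta\nu\,\frac Qm-\beta(\log m)'.
\end{equation}
If $\beta$ is constant along each cycle, then $\beta(\log m)'$ is exact, and so is $\beta Q/(\nu m)$. Testing with $Q$, we get $Q=0$ for every solution of \eqref{MFG}. Proposition \ref{comp} then applies with the empty family.

Assume now that two consecutive edges of a cycle $\cC$, meeting at a vertex $v$, have different values of $\beta$. Consider functions $\eta\in C^\infty(\G)$ equal to $-1$ at $v$ and to $0$ at the other vertices. The circulation $R^0=R(\eta,0)$ is determined by $(R^0,P)=-\int_\G\beta\eta'P\,dx$ for $P\in\cZ$, so it is the same for all such $\eta$. Taking for $P$ the unit circulation along $\cC$, we see that $R^0\ne0$.

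Choose $x_0$ inside an edge where $R^0\ne0$, and then $\eta\le0$ as above and vanishing near $x_0$. For $Q=tR^0$ the product in \eqref{B} equals $t\beta(R^0)^2+O(t^2)$, so \eqref{B} holds for a small $t>0$. Let $m$ be the Braess density given by Lemma \ref{saw} with $\lambda_i=e^{t\eta(v_i)}$. By \eqref{extra}, the right hand side of \eqref{nodrift} has on each edge the same integral as $t\beta\nu^{-1}(-R^0-\nu\eta')$, which is exact by \eqref{defR}. Hence \eqref{nodrift} defines a function $u\in C^\infty(\G)$. Again by \eqref{extra}, $u'$ vanishes at the ends of each edge, so the Kirchhoff condition holds. We conclude by Proposition \ref{fail}.
\end{Proofc}

\subsection{Proof of Theorem \ref{main3}}\label{secP2}

\begin{Proofc}{Proof of Theorem \ref{main3}}
Set $s=(1+\theta)^{-1/\theta}\in(0,1)$, so that
\[
1-\sigma_\theta=s-s^{1+\theta}=\max_{r\ge0}r(1-r^\theta).
\]

\emph{Step 1: proof of (i).} We argue as in \cite{css}. Let $m$ and $\tilde m$ be the densities corresponding to $0$ and to $f$. Since $L\ge0$, Lemma \ref{verif} gives $\rho[0]\ge K\int_\G m^{1+\theta}dx>0$. Testing the first equilibrium with the second one in the same lemma, we get
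\[
\rho[0]\le\rho[f]-\int_\G f\tilde m\,dx+K\int_\G\tilde m(m^\theta-\tilde m^\theta)dx
\le\rho[f]+(1-\sigma_\theta)K\int_\G m^{1+\theta}dx.
\]
Hence $\rho[0]\le\rho[f]+(1-\sigma_\theta)\rho[0]$.

\emph{Step 2: reduction to a game with two strategies.} Let $K=1$ and $\eps\in(0,s)$. We imitate Pigou's example with two roads (see \cite{ro1}). We shall construct two bounded probability densities $\mu_1,\mu_2$ and Hamiltonians $H^n$ of the form \eqref{quad}, with coefficients $a^n$, $b^n$ and $c^n\ge0$. The corresponding functionals $\cA_n$ will have the following properties.
\begin{itemize}
\item[(P1)] For $k=1,2$, there exist admissible $\mu^n$ and $P^n\in\cZ$ such that $\mu^n\to\mu_k$ in $L^{1+\theta}(\G)$ and $\cA_n(\mu^n,P^n)\to0$.
\item[(P2)] If $m_n$ are admissible with mass $1$, $Q^n\in\cZ$ and $\cA_n(m_n,Q^n)$ is bounded, then every weak cluster point of $m_n$ in $L^{1+\theta}(\G)$ is a convex combination of $\mu_1$ and $\mu_2$.
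\item[(P3)] For $W=\int_\G\mu_1^{1+\theta}dx$, we have $\int_\G\mu_1^\theta\mu_2\,dx\ge(s-\eps)W$ and $\int_\G\mu_2^{1+\theta}dx\le(s^{1+\theta}+\eps)W$.
\item[(P4)] For every $t>0$, there are an open interval where $\mu_1<t\mu_2$ and one where $\mu_2<t\mu_1$.
\end{itemize}
Let us show that this is enough. By (P4), there exist smooth functions $g,f\ge0$, each supported inside one edge, with
\begin{align*}
&\int_\G g\mu_2\,dx=(1-s+2\eps)W, &&\int_\G g\mu_1\,dx\le\eps W,\\
&\int_\G f\mu_1\,dx=(\sigma_\theta+4\eps)W, &&\int_\G f\mu_2\,dx\le\eps W.
\end{align*}
By (P3), we have
\begin{align*}
&W\le\int_\G(g+\mu_1^\theta)\mu_1\,dx\le(1+\eps)W\le\int_\G(g+\mu_1^\theta)\mu_2\,dx,\\
&\int_\G(g+f+\mu_2^\theta)\mu_2\,dx\le(\sigma_\theta+4\eps)W\le\int_\G(g+f+\mu_2^\theta)\mu_1\,dx.
\end{align*}
Let $\rho_n$ denote the ergodic constant for $H^n$. Lemma \ref{limit} gives $\lim\rho_n[g]\ge W$ and $\lim\rho_n[g+f]\le(\sigma_\theta+4\eps)W$. So, for $n$ large, the Hamiltonian $H^n-g$ satisfies $\rho[f]\le(\sigma_\theta+5\eps)\rho[0]$, and $\eps$ is arbitrary.

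In both constructions we shall use the identity
\begin{equation}\label{action}
\cA_n(\phi^2,P)=\int_\G\Big[\frac1{2a^n}\Big(\frac P\phi+2\nu\phi'-b^n\phi\Big)^2+c^n\phi^2\Big]dx.
\end{equation}
By the Cauchy-Schwarz inequality, a sequence as in (P2) satisfies
\begin{equation}\label{CS}
\int_{e_j}|Q^n+\nu m_n'-b^nm_n|\,dx\le C\sqrt{a^n_j},\qquad\int_\G c^nm_n\,dx\le C.
\end{equation}

\emph{Step 3: proof of (ii).} Let $e_1=[0,l]$ be an edge of an oriented cycle $\cC$. For a smooth $h>0$ on $e_1$, set
\[
G(x)=\frac{\int_0^xh^{-1}dy}{\int_0^lh^{-1}dy},\qquad\mu_1=\frac{hG}{Z_1},\qquad\mu_2=\frac{h(1-G)}{Z_2}.
\]
Here $Z_1,Z_2$ normalize the masses, and $\mu_1=\mu_2=0$ outside $e_1$. Property (P4) holds near the ends of $e_1$.

Let $x_1=l/(1+s)$ and $h=1+h_r$, where $h_r\ge0$ is supported in $[x_1-r,x_1+r]$, with $\|h_r\|_{L^1}\to0$ and $\|h_r\|_{L^{1+\theta}}\to\infty$ as $r\to0$. Then $G\to x/l$ uniformly and $Z_1,Z_2\to l/2$. Hence $W\to\infty$, the $\mu_k$ stay bounded outside $[x_1-r,x_1+r]$, and $\mu_2/\mu_1\to(l-x_1)/x_1=s$ uniformly on this interval. We fix $r$ so small that (P3) holds, and we define
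\[
(a^n,b^n,c^n)=\begin{cases}(n^{-1},\ \nu_1h'/h,\ 0)&\text{on }e_1,\\ (n^{3/2},\ 0,\ n^{1/2})&\text{on the other edges.}\end{cases}
\]

On $e_1$ we have $\nu\mu'-b^n\mu=\nu h(\mu/h)'$. By \eqref{CS}, a cluster point $m$ as in (P2) vanishes outside $e_1$, and $h(m/h)'$ is constant on $e_1$ in the sense of distributions. So $m/h$ is an affine function of $G$. Since $m\ge0$ has mass $1$, (P2) follows.

To check (P1), take $\mu^n=\mu_k+h/n$ on $e_1$. Let $P^n$ be the circulation along $\cC$ with value $-\nu_1h(\mu_k/h)'$, a constant independent of $n$. Then $e_1$ does not contribute to \eqref{action}. On the other edges let $\mu^n=\phi^2$, with $\phi$ defined as follows. At the ends of $e_1$ its values are dictated by admissibility, and at the other vertices $\phi_j(v_i)=(\alpha_{ij}/n)^{1/2}$. At distance at least $1/n$ from $\cV$ we set $\phi=n^{-1/2}$, and $\phi$ is affine in between. On these edges $\phi$ is bounded, $\int(\phi^{-2}+\phi'^2)dx=O(n)$ and $\int\phi^2dx=O(1/n)$. Hence $\mu^n\to\mu_k$ in $L^{1+\theta}(\G)$ and $\cA_n(\mu^n,P^n)=O(n^{-1/2})$.

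\emph{Step 4: proof of (iii).} Since two cycles share an edge, there are two vertices joined by three paths $\Pi_0,\Pi_1,\Pi_2$ with no other common point. Let $\Theta$ be their union, and orient them so that $\cC_k=\Pi_0\cup\Pi_k$ is an oriented cycle for $k=1,2$. Take a smooth $h>0$ on $\Theta$ with
\[
\int_{\Pi_0}h\,dx=\int_{\Pi_1}h\,dx=\frac12,\qquad\int_{\Pi_2}h\,dx=\frac1s-\frac12.
\]
Set $s_1=1$, $s_2=s$, and let $\mu_k=s_kh$ on $\cC_k$ and $\mu_k=0$ elsewhere. These are probability densities, and (P4) holds on $\Pi_2$ and $\Pi_1$. Since $\mu_2=s\mu_1$ on $\Pi_0$, we obtain (P3) by keeping $h$ fixed on $\Pi_1\cup\Pi_2$ and making $\int_{\Pi_0}h^{1+\theta}dx$ large. With the prescribed $a_j$, define
\[
a^n_j=n^{3/2}a_j,\qquad(b^n,c^n)=\begin{cases}(n/h,\ 0)&\text{on }\Theta,\\ (0,\ n^{1/2})&\text{on the other edges.}\end{cases}
\]

By \eqref{CS}, a cluster point $m$ as in (P2) vanishes outside $\Theta$. Dividing the first estimate in \eqref{CS} by $n$, we see that, along the corresponding subsequence and in the sense of distributions on each edge, $Q^n/n$ converges to $m/h$ on $\Theta$ and to $0$ elsewhere. So $m/h$ is a nonnegative circulation supported in $\Theta$, that is, a nonnegative combination of the unit circulations along $\cC_1$ and $\cC_2$. This proves (P2).

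To check (P1), let $P^n$ be $ns_k$ times the unit circulation along $\cC_k$, and let $\mu^n=\phi^2$ with $\phi_j(v_i)=\sqrt{\alpha_{ij}}$. At distance at least $1/n$ from $\cV$ we set $\phi=\sqrt{\mu_k}$ on $\cC_k$ and $\phi=1/n$ elsewhere, and $\phi$ is affine in between. The quantity $P^n/\phi+2\nu\phi'-b^n\phi$ is $O(n)$ within distance $1/n$ from $\cV$, because $\phi$ is bounded away from zero on $\cC_k$. It is $O(1)$ on the rest of $\G$, because $P^n=b^n\mu_k$. Hence \eqref{action} gives $\cA_n(\mu^n,P^n)=O(n^{-1/2})$, and clearly $\mu^n\to\mu_k$ in $L^{1+\theta}(\G)$.

Step 2 now gives an example with coefficients $n^{3/2}a_j$ and $K=1$. Multiplying $u$, $\rho$, $c$, $f$ and $V$ by $n^{3/2}$, we obtain one with coefficients $a_j$, with $K=n^{3/2}$ and with the same ratio $\rho[f]/\rho[0]$.
\end{Proofc}

\appendix
\section{Appendix}\label{appendix}

\subsection{An auxiliary result for the linearized system}

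\begin{Lemma}\label{saw}
Let $\beta>0$ be smooth and $Q\in\cZ$, and assume \eqref{B}. Then there exists a Braess density $m$ for $(\beta,Q)$. Moreover, given positive numbers $\lambda_i$, $i\in I$, we can require that, for some $N>0$,
\begin{equation}\label{extra}
m_j(v_i)=N\lambda_i\alpha_{ij},\qquad\nu_jm_j'(v_i)=-Q_j,\qquad\int_{e_j}\frac{dx}m=l_j
\end{equation}
for all $i\in I$ and $j\in Inc_i$.
\end{Lemma}
\begin{Proof}
The function $z$ will be a sawtooth, which increases steeply only on a very small set. On this set $m$ will have tall and thin peaks, so that the last term of \eqref{linHJ} prevails. Below, $c$ and $C$ are positive constants independent of the large integer $n$.

\emph{Step 1: preliminary choices.} Subtract from $\eta$ a small multiple of a function in $C^\infty(\G)$ which is positive outside $x_0$ and equals $(x-x_0)^4$ near $x_0$. The inequality in \eqref{B} persists. Now $\eta<0$ outside $x_0$, and $\eta=\eta'=\eta''=0$ at $x_0$. Set $R=R(\eta,Q)$ and
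\begin{equation}\label{defy}
y=\beta\,(Q\eta-R-\nu\eta').
\end{equation}
Then $y/\nu$ is exact, and $\nu y'+Qy=-R(\nu\beta'+Q\beta)<0$ at $x_0$. Fix $\delta_0>0$ and an open interval $U\ni x_0$, whose closure contains no vertex, such that $y'+Qy/\nu\le-2\delta_0$ on $U$. Set $\Lambda=2\delta_0+2\|Qy/\nu\|_\infty$. Finally, denoting by $|\G|$ the total length, fix $M>0$ so large that
\begin{equation}\label{etabar}
\bar\eta:=\eta-\frac1{|\G|+M}\int_\G\eta\,dx<0\qquad\text{on the compact set }\G\setminus U.
\end{equation}

Divide each component of $\G\setminus(\cV\cup\overline U)$ into equal intervals with length between $1/n$ and $2/n$. Let $X_n$ consist of the vertices and of the interior division points, so that it has $O(n)$ elements and distance at least $1/n$ from $U$. Set
\[
E_n=\{x:\ {\rm dist}(x,X_n)\le n^{-5}\},\qquad U_n=\{x\in U:\ |x-x_0|\le1/\log n\}.
\]

\emph{Step 2: the density.} We build a smooth function $m_n$ by modifying the constant $1$ in three ways.
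\begin{itemize}
\item We add a nonnegative bump supported in $U_n$, with mass $M$ and height $O(\log n)$.
\item We add nonnegative peaks of height $O(n^3)$, supported within distance $2n^{-5}$ from $X_n$, so that $m_n\ge cn^3$ on $E_n$ and the first two conditions in \eqref{extra} hold with $N=n^3$. Their total mass is $O(1/n)$.
\item At this stage $\int_{e_j}m_n^{-1}dx$ is smaller than $l_j$ and tends to $l_j$. We restore the equality by subtracting an $o(1)$ multiple of a fixed nonnegative bump supported in the interior of $e_j\setminus\overline U$.
\end{itemize}
Thus $m_n$ is admissible and satisfies \eqref{extra}. Moreover $m_n\ge1/2$ on $\G$, $m_n=1$ on $U\setminus U_n$, and $1/m_n\to1$ in $L^2(\G)$. Both $m_n-1$ and $|m_n-1|$ converge weakly, as measures, to $M$ times the Dirac mass at $x_0$.

\emph{Step 3: the sawtooth.} Let $\psi_n$ be smooth functions with values in $[0,1]$, supported in $U\setminus U_n$ and converging to $1$ a.e.\ in $U$. On each component of $\G\setminus X_n$, let $\bar y_n$ be the primitive of $\psi_ny'-(1-\psi_n)\Lambda$ which agrees with $y$ at the midpoint. Then
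\[
\|\bar y_n-y\|_\infty\le C\Big(\frac1n+\int_U(1-\psi_n)dx\Big)\to0.
\]
Let $y_n=\chi_n\bar y_n$, where the smooth cut-off $\chi_n$ vanishes near $X_n$, equals $1$ outside $E_n$, and satisfies $0\le\chi_n\le1$ and $|\chi_n'|\le Cn^5$. Then $y_n$ is smooth, $|y_n|\le C$, $|y_n'|\le Cn^5$ and $y_n\to y$ in $L^2(\G)$.

Let $T^n\in\cZ$ be the circulation such that $(y_n-T^n)/(\nu m_n)$ is exact. By \eqref{extra}, for every $P\in\cZ$,
\[
\sum_{j\in J}\frac{l_j}{\nu_j}T^n_jP_j=\int_\G\frac{y_nP}{\nu m_n}dx\to\int_\G\frac{yP}\nu\,dx=0,
\]
so $T^n\to0$. Set $z_n=y_n-T^n$, and take $w_n\in C^\infty(\G)$ with $\nu m_nw_n'=z_n$. Since $y_n$ vanishes near the vertices, we have $\alpha_{ij}\nu_j\pd_jw_n(v_i)=-d_{ij}T^n_j/(N\lambda_i)$. Hence $w_n$ satisfies the Kirchhoff condition.

Uniformly outside $E_n$, we have
\begin{equation}\label{out}
z_n'+\frac{Qz_n}{\nu m_n}=\psi_n\Big(y'+\frac{Qy}{\nu m_n}\Big)+(1-\psi_n)\Big(\frac{Qy}{\nu m_n}-\Lambda\Big)+o(1)\le-\delta_0,
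\end{equation}
because $m_n=1$ on the support of $\psi_n$ and $m_n\ge1/2$ everywhere. On $E_n$, the left hand side of \eqref{out} is at most $Cn^5$.

\emph{Step 4: conclusion.} Let $(\xi_n,S^n)$ solve \eqref{linFP} with $m=m_n$ and $z=z_n$, and set $\zeta=\xi_n-\eta$. By \eqref{defy},
\[
\nu m_n\zeta'=Q\zeta-(S^n-R)-(z_n-y)/\beta-\nu(m_n-1)\eta'.
\]
Multiply by $\zeta'$ and integrate. The first two terms on the right give zero, since $\zeta\zeta'$ and $\zeta'$ are exact. Using the Cauchy-Schwarz inequality and $|m_n-1|\le m_n$, we obtain
\[
\int_\G\nu m_n\zeta'^2dx\le C\int_\G(z_n-y)^2dx+C\int_\G|m_n-1|\,\eta'^2dx.
\]
The right hand side tends to $CM\eta'(x_0)^2=0$, so the oscillation of $\zeta$ tends to zero. The condition $\int_\G m_n\xi_n\,dx=0$ then gives $\xi_n\to\bar\eta$ uniformly. By \eqref{etabar}, $\xi_n\le-c$ on $\G\setminus U$.

Take $K=n^{-1/2}$. The term $Km_n^2\xi_n$ is $O(n^{-1/2}\log^2n)$ on $U$, it is negative on $\G\setminus U$, and it is at most $-cn^{11/2}$ on $E_n$. Together with the two estimates at the end of Step 3, this proves \eqref{linHJ} for $n$ large.
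\end{Proof}

\subsection{An auxiliary result for the singular limit}

\begin{Lemma}\label{limit}
Let $V(m)=m^\theta$, and let $\mu_1,\mu_2$ be bounded probability densities. Let $H^n$ be Hamiltonians of the form \eqref{quad}, with $c^n\ge0$, for which (P1) and (P2) hold. Let $g$ be smooth, and let $\mu\in\{\mu_1,\mu_2\}$ satisfy
\begin{equation}\label{VI}
\bar\rho:=\int_\G(g+\mu^\theta)\mu\,dx\le\int_\G(g+\mu^\theta)\mu_k\,dx,\qquad k=1,2.
\end{equation}
Then $\rho_n[g]\to\bar\rho$.
\end{Lemma}
\begin{Proof}
Let $m_n$ and $Q^n$ be the density and the current of the solution of \eqref{MFG} with data $H^n$ and $g$, and set $D_n=\cA_n(m_n,Q^n)\ge0$. Let $\mu^n\to\mu$ be given by (P1). Since $\cA_n$ is positively homogeneous of degree one, we may assume that $\mu^n$ has mass $1$. By Lemma \ref{verif},
\[
\rho_n[g]=D_n+\int_\G(g+m_n^\theta)m_n\,dx\le\int_\G(g+m_n^\theta)\mu^n dx+o(1).
\]
By the H\"older inequality, $D_n$ and $\|m_n\|_{L^{1+\theta}}$ are bounded. So $m_n^\theta$ is bounded in $L^{1+1/\theta}(\G)$, and we may replace $\mu^n$ by $\mu$ in the last integral. We obtain
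\begin{multline}\label{three}
\rho_n[g]-\int_\G(g+m_n^\theta)\mu\,dx\\
=D_n+\int_\G(m_n^\theta-\mu^\theta)(m_n-\mu)dx+\int_\G(g+\mu^\theta)(m_n-\mu)dx\le o(1).
\end{multline}
In the second line, the first two terms are nonnegative, and the third one has nonnegative lower limit by (P2) and \eqref{VI}. Hence all three tend to zero. The vanishing of the second one implies that $m_n\to\mu$ in measure, and therefore $m_n^\theta\to\mu^\theta$ weakly in $L^{1+1/\theta}(\G)$. The statement now follows from \eqref{three}.
\end{Proof}

\end{document}
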